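\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}^{2}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the equilibrium condition for investment and consumption under a general discount function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alia, Chighoub, Khelfallah and Vives characterized the open-loop equilibria of Merton's problem with non-exponential discounting by a first order condition on the diagonal of a flow of adjoint equations. We give a short proof of their theorem. The market coefficients are bounded, the discount function is Lipschitz, and the utilities are nondecreasing concave functions on the real line with Lipschitz second derivatives. The candidate strategy has finite utility and square integrable terminal marginal utility. Both implications come from one formula for the gain of a deviation. Sufficiency follows from the signs of its terms, and necessity from differentiating it path by path.
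\end{abstract}

\textbf{Key words}: Merton Portfolio Problem, Non-Exponential Discounting, Time Inconsistency, Open-Loop Equilibrium, Maximal Function.

\section{Introduction}

\textit{Background}\medskip

An investor whose discount function is not exponential will in general want to revise tomorrow the plan that is best today. Strotz \cite{Strotz} proposed to look for plans that no later self wishes to abandon. For Merton's problem, Ekeland \& Pirvu \cite{EP} developed this idea with feedback strategies. Hu, Jin \& Zhou \cite{HJZ1,HJZ2} introduced open-loop equilibria for linear quadratic models and characterized them by a flow of backward stochastic differential equations (BSDEs).

Alia et al.\ \cite[Theorem 3.2]{ACKV} obtained the corresponding characterization for investment and consumption with general utilities. They expand the objective to second order, using two variational equations and two flows of adjoint equations. They then conclude with the stochastic Lebesgue differentiation theorem of \cite[Lemma 3.4]{HJZ2}.

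The closest later work, and the simplest treatment known to us, is that of Hamaguchi \cite{Ham}. He also allows random endowments and more general discount functions, which we do not consider. He needs only one adjoint equation, which he transforms by the inverse marginal utility. For necessity he expands both utilities, controls the remainders through moment and uniform integrability conditions, and passes to the limit along time-dependent subsequences supplied by a lemma of T.~Wang (see \cite[Lemma 3.3]{Ham}).\bigskip

\textit{Novelty and Contribution}\medskip

We prove the theorem of \cite{ACKV} for bounded coefficients, a Lipschitz discount function, and nondecreasing concave utilities on $\R$ with Lipschitz second derivatives. Of the admissible strategy we ask only what the statement presupposes: finite utility and a square integrable terminal value for the adjoint equation. Three things make the proof short.

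First, we keep the increment of the running utility unexpanded until the length of the deviation has gone to zero. Extra consumption makes this increment nonnegative, so a Fatou type inequality applies to it. The integrability of the marginal utility of consumption, which is a hypothesis in \cite{Ham}, then comes out of the argument.

Second, one elementary inequality bounds the gap between a utility and its tangent in terms of the marginal utility. It replaces the second adjoint equation of \cite{ACKV} and the uniform integrability conditions of \cite{Ham}.

Third, we differentiate time averages on each path, before conditioning. The ordinary Lebesgue theorem and dominated convergence then suffice, with the Hardy--Littlewood maximal function as dominating variable. There are no test variables as in \cite{HJZ2,HHL} and no subsequences as in \cite{Ham}. This also matters for the strength of the result. Equilibrium is defined in \cite{ACKV} by a lower limit and in \cite{Ham} by an upper limit. Convergence in mean, or along a subsequence, is not enough to exploit the former, weaker condition. Our proof covers both definitions.

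Several ingredients are borrowed. The factorization of the adjoint flow and the use of tangents for sufficiency appear in \cite{ACKV}. Working with one adjoint process and a remainder of known sign is the approach of \cite[Lemma 3.2]{Ham}. Shrinking the deviation to remove a quadratic term is a familiar device, used for example by Hu, Huang \& Li \cite{HHL}. Almost everywhere differentiation of conditional increments is an old subject, see Airault \& F\"ollmer \cite{AF}, and we claim no novelty for Lemma \ref{lem} in itself.\bigskip

\textit{Structure of the paper}\medskip

Section 2 describes the model. Section 3 contains the characterization and a verification theorem for less regular utilities. Section 4 discusses two special utility functions. The two auxiliary results are proved in the Appendix.

\section{Problem formulation}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfying the usual conditions. Let $W$ be a $d$-dimensional Brownian motion for this filtration.

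\subsection{Notations}

All processes are progressively measurable, and $\E^t=\E[\,\cdot\,|\mathcal F_t]$. We write $f\in\cM$ if $\E\int_0^T|f(s)|^2ds<\infty$, and $f^-=\max(-f,0)$. A vector of $\R^{d+1}$ is written $v=(v_0,v_I)$ with $v_I\in\R^d$, and $e_0,\dots,e_d$ is the canonical basis. The letter $K$ denotes constants that depend only on the data of the model. We use the convention $0\cdot\infty=0$.

\subsection{Financial market and wealth process}

The market has interest rate $r_0$, excess return vector $r$ and volatility matrix $\sigma$. The savings account is $S_0(s)=\exp\int_0^sr_0(\tau)d\tau$.

\begin{enumerate}
\item[\textbf{(H1)}] The processes $r_0$, $r$ and $\sigma$ are bounded.
\end{enumerate}

A strategy $u=(c,u_I)$ consists of a consumption rate and the amounts held in the $d$ stocks. It is \emph{admissible} if $\E\int_0^T|c(s)|ds<\infty$ and $u_I\in\cM$. Its wealth process solves
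\begin{equation}\label{wealth}
dX(s)=\{r_0(s)X(s)+u_I(s)^\top r(s)-c(s)\}ds+u_I(s)^\top\sigma(s)dW(s).
\end{equation}

\subsection{General discounted utility function}

At time $t$ the investor values $u$ by
\[
J(t,X(t),u)=\E^t\Big[\int_t^T\lambda(s-t)\varphi(c(s))ds+\lambda(T-t)h(X(T))\Big].
\]

\begin{enumerate}
\item[\textbf{(H2)}] The function $\lambda:[0,T]\to[0,\infty)$ is Lipschitz and $\lambda(0)=1$.
\item[\textbf{(H3)}] The functions $\varphi,h:\R\to\R$ are nondecreasing, concave and twice differentiable, and $\varphi'',h''$ are Lipschitz with constant $C$.
\end{enumerate}
For sufficiency, (H3) can be replaced by the following weaker hypothesis.
\begin{enumerate}
\item[\textbf{(H4)}] The functions $\varphi,h:\R\to[-\infty,\infty)$ are concave. Each is differentiable on the interior, assumed nonempty, of the set where it is finite.
\end{enumerate}
In both cases $\varphi$ and $h$ lie below affine functions, so $J$ is well defined in $[-\infty,\infty)$.

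\begin{remark}
The domain of the utilities is printed as $[0,\infty)$ in \cite{ACKV}. However, the deviations used there can make consumption and wealth negative, and a Lipschitz second derivative excludes infinite marginal utility at $0$. We therefore read the characterization on $\R$, as does \cite[Remark 2.4]{Ham}. A utility with the properties (H3) on $[0,\infty)$ keeps them when extended to the left by its second order Taylor polynomial at $0$. The other hypotheses of \cite{ACKV}, such as deterministic $r_0$, ellipticity, strict concavity and the Inada conditions, will not be needed.
\end{remark}

\section{Equilibrium strategies}

Fix an admissible strategy $\hat u=(\hat c,\hat u_I)$, with wealth $\hat X$ starting from $x_0$. The definition of equilibrium and the square integrable adjoint equation presuppose that
\begin{equation}\label{standing}
J(t,\hat X(t),\hat u)\text{ is a.s.\ finite for each }t,\qquad \E\big[h'(\hat X(T))^2\big]<\infty,
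\end{equation}
and we assume this throughout. Under (H4), it is part of this assumption that $\hat c$ and $\hat X(T)$ take values in the interiors of the domains of $\varphi$ and $h$.

For $t<T$, $0<\eps<T-t$ and a bounded $\mathcal F_t$-measurable $v$ with values in $\R^{d+1}$, the gain from deviating by $v$ is
\[
\Delta^\eps(t,v)=J\big(t,\hat X(t),\hat u+v1_{[t,t+\eps)}\big)-J\big(t,\hat X(t),\hat u\big).
\]

\begin{definition}[Open-loop equilibrium]
We call $\hat u$ an equilibrium if, for all such $t$ and $v$,
\begin{equation}\label{def}
\liminf_{\eps\downarrow0}\eps^{-1}\Delta^\eps(t,v)\le0\quad\text{a.s.}
\end{equation}
\end{definition}

Since conditional expectations are defined up to null sets, $\eps$ runs through a countable set accumulating at $0$. Any such set will do. For versions continuous in $\eps$, the rationals give the unrestricted limits.

\subsection{A necessary and sufficient condition}

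\subsubsection{Adjoint processes}

The square integrable martingale $M(s)=\E^s[S_0(T)h'(\hat X(T))]$ has an orthogonal decomposition $dM=Z^\top dW+dN$, where $Z\in\cM$ and $N$ is a martingale orthogonal to $W$. In the Brownian filtration $N=0$. Set
\[
p=M/S_0,\qquad q=Z/S_0,\qquad G=(-p,\ pr+\sigma q).
\]
These three processes belong to $\cM$. The adjoint flow of \cite{ACKV} is the family of BSDEs on $[t,T]$
\[
dp(s;t)=-r_0(s)p(s;t)ds+q(s;t)^\top dW(s),\qquad p(T;t)=\lambda(T-t)h'(\hat X(T)).
\]
For any square integrable solution, $S_0p(\cdot;t)$ is a martingale with terminal value $\lambda(T-t)M(T)$. Hence
\[
(p(s;t),q(s;t))=\lambda(T-t)(p(s),q(s)).
\]
We take this formula as the definition of the flow, which also fixes its values on the diagonal $s=t$. As in \cite{ACKV}, put
\begin{align*}
\cH(s;t)&=\big(\lambda(s-t)\varphi'(\hat c(s))-p(s;t),\ \ p(s;t)r(s)+\sigma(s)q(s;t)\big)\\
&=\lambda(s-t)\varphi'(\hat c(s))e_0+\lambda(T-t)G(s).
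\end{align*}

\subsubsection{A characterization of equilibrium strategies}

\begin{theorem}\label{main}
Assume (H1)--(H3), and let $\hat u$ be admissible and satisfy \eqref{standing}. Then $\hat u$ is an equilibrium if and only if
\begin{equation}\label{cond}
\cH(t;t)=0,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
The same is true if $\liminf$ is replaced by $\limsup$ in \eqref{def}.
\end{theorem}

For $U=\varphi$ or $h$, let
\[
R_U(x,y)=U(x)+U'(x)y-U(x+y)\ge0
\]
be the gap between $U$ and its tangent at $x$. Under (H3),
\begin{equation}\label{gap}
R_U(x,y)\le\big(U'(x)+C+C|y|\big)y^2 .
\end{equation}
Indeed, some $z\in(x,x+1)$ satisfies $-U''(z)=U'(x)-U'(x+1)\le U'(x)$. Thus $-U''\le U'(x)+C(1+|y|)$ between $x$ and $x+y$, and Taylor's formula gives \eqref{gap}.

We shall express the gain through
\begin{equation}\label{F}
\begin{aligned}
F(s,v)&=\varphi(\hat c(s)+v_0)-\varphi(\hat c(s))+\lambda(T-s)\langle G(s),v\rangle\\
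&=\langle\cH(s;s),v\rangle-R_\varphi(\hat c(s),v_0).
\end{aligned}
\end{equation}
Write $\xi^\eps$ for the change in terminal wealth caused by the deviation $v1_{[t,t+\eps)}$.

\begin{proposition}\label{prop}
Assume (H1), (H2), (H4) and \eqref{standing}. For every $t<T$ and every bounded $\mathcal F_t$-measurable $v$, almost surely,
\begin{equation}\label{gain}
\Delta^\eps(t,v)=\E^t\int_t^{t+\eps}\lambda(s-t)F(s,v)ds-\rho^\eps+o(\eps),
\end{equation}
where $\rho^\eps=\lambda(T-t)\E^t[R_h(\hat X(T),\xi^\eps)]\ge0$. If (H3) holds and $|v|\le1$, then
\begin{equation}\label{rho}
\rho^\eps\le K_t|v|^2\eps
\end{equation}
for a finite random variable $K_t$ that depends on neither $v$ nor $\eps$.
\end{proposition}

\begin{lemma}\label{lem}
Assume (H2), and let $f$ be a real process with $f^-\in\cM$. For almost every $t$,
\[
\liminf_{\eps\downarrow0}\frac1\eps\,\E^t\int_t^{t+\eps}\lambda(s-t)f(s)ds\ge f(t)\quad\text{a.s.}
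\]
\end{lemma}

Both are proved in the Appendix.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Suppose that \eqref{cond} holds. Then $F\le0$ by \eqref{F}, so \eqref{gain} gives $\limsup_{\eps\downarrow0}\eps^{-1}\Delta^\eps(t,v)\le0$ for every $t$ and $v$.

Conversely, suppose that \eqref{def} holds. Let $w\in\{\pm e_0,\dots,\pm e_d\}$ be such that
\begin{equation}\label{int}
F(\cdot,w/n)^-\in\cM\quad\text{for all integers }n\ge1.
\end{equation}
By Proposition \ref{prop} and Lemma \ref{lem}, for almost every $t$, almost surely and for all $n$,
\[
0\ge\liminf_{\eps\downarrow0}\eps^{-1}\Delta^\eps(t,w/n)\ge F(t,w/n)-K_t/n^2 .
\]
Multiplying by $n$ and letting $n\to\infty$, we obtain
\begin{equation}\label{sign}
\langle\cH(t;t),w\rangle\le0,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}

It remains to check \eqref{int} for every $w$. If $w\ne-e_0$, it holds because $\varphi$ is nondecreasing, so that $F(\cdot,w/n)\ge-K|G|$. In particular \eqref{sign} holds for $w=e_0$, which says that $0\le\varphi'(\hat c(t))\le\lambda(T-t)p(t)$. Hence $\varphi'(\hat c)\in\cM$. By \eqref{gap} and \eqref{F},
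\[
F(\cdot,-e_0/n)\ge-2\varphi'(\hat c)-2C-K|G|,
\]
so \eqref{int} holds for $w=-e_0$ as well. Thus \eqref{sign} holds for all $w=\pm e_i$, which is \eqref{cond}.
\end{proof}

\subsection{A verification theorem}

The first paragraph of the last proof uses neither \eqref{gap} nor \eqref{rho}. It therefore also proves the second main result of \cite{ACKV}, their Theorem 3.5, in the following form.

\begin{theorem}\label{verif}
Assume (H1), (H2) and (H4). An admissible strategy satisfying \eqref{standing} and \eqref{cond} is an equilibrium, even with $\limsup$ in \eqref{def}.
\end{theorem}

This covers power and logarithmic utilities, extended by $-\infty$ outside their domains.

\section{Special utility functions}

This section is not needed for the theorems above. It shows how much of (H3) the necessity argument uses.

\subsection{Exponential utility function}

Exponential utilities fail (H3), but for some constant $C$ they satisfy
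\begin{equation}\label{gap2}
R_U(x,y)\le C(1+U'(x))e^{C|y|}y^2 .
\end{equation}
Theorem \ref{main} remains true for all nondecreasing, concave, differentiable $\varphi,h:\R\to\R$ with this property. Indeed, for $|v|\le1$ the integrands in formula \eqref{xi} below are bounded by $K|v|$. Hence $\E^t|\xi^\eps|^8\le K|v|^8\eps^4$ and $\E^te^{4C|\xi^\eps|}\le K$, and H\"older's inequality with exponents $2,4,4$ gives \eqref{rho}. The only other use of \eqref{gap} was to bound $R_\varphi(\hat c,-1/n)$ by $K(1+\varphi'(\hat c))$, which \eqref{gap2} also does.

\subsection{A utility function with infinite curvature}

Necessity can fail under (H4) alone. Take $d=1$, $r_0=0$, $r=\sigma=1$, $\lambda\equiv1$, $x_0=T$ and $\hat u=(1,0)$, so that $\hat X(T)=0$. Let $\varphi(c)=-e^{1-c}$. Let $h$ be increasing, concave and continuously differentiable on $\R$, with $h(x)=x-|x|^{3/2}$ near $0$. Then $p=1$, $q=0$ and $\cH(t;t)=(0,1)\ne0$.

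Here $F(s,v)\le v_I$ and $\xi^\eps=(v_I-v_0)\eps+v_I(W(t+\eps)-W(t))$. On $\{v_I=0\}$, \eqref{gain} gives $\Delta^\eps(t,v)\le o(\eps)$. On $\{v_I\neq0\}$, Brownian scaling and Fatou's lemma give $\liminf\eps^{-3/4}\rho^\eps>0$, so $\eps^{-1}\Delta^\eps(t,v)\to-\infty$. Thus $\hat u$ is an equilibrium that violates \eqref{cond}.

\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Solving the linear equation \eqref{wealth} gives
\begin{equation}\label{xi}
\xi^\eps=S_0(T)\int_t^{t+\eps}\frac{(v_I^\top r(s)-v_0)ds+v_I^\top\sigma(s)dW(s)}{S_0(s)} .
\end{equation}
Multiply by $h'(\hat X(T))=M(T)/S_0(T)$ and condition on $\mathcal F_t$. The tower property for the $ds$ integral and the It\^o isometry for the $dW$ integral yield
\[
\E^t\big[h'(\hat X(T))\xi^\eps\big]=\E^t\int_t^{t+\eps}\langle G(s),v\rangle ds .
\]
The terminal utility changes by $h'(\hat X(T))\xi^\eps-R_h(\hat X(T),\xi^\eps)$. So, by the definition of $F$, formula \eqref{gain} is an exact identity whose last term is
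\[
\E^t\int_t^{t+\eps}\big\{\lambda(T-t)-\lambda(s-t)\lambda(T-s)\big\}\langle G(s),v\rangle ds .
\]
The expression in braces is Lipschitz in $s$ and vanishes at $s=t$. This term is therefore at most $K\eps|v|\,\E^t\int_t^{t+\eps}|G(s)|ds$ in absolute value, which is $o(\eps)$ almost surely by dominated convergence.

Now assume (H3) and $|v|\le1$. The integrands in \eqref{xi} are bounded by $K|v|$. The Burkholder--Davis--Gundy inequality $\E^t(\int_t^{t+\eps}a^\top dW)^4\le K\E^t(\int_t^{t+\eps}|a|^2ds)^2$ then gives $\E^t|\xi^\eps|^4\le K|v|^4\eps^2$. By \eqref{gap} and the Cauchy--Schwarz inequality,
\[
\rho^\eps\le K\Big(\E^t\big[(h'(\hat X(T))+C+C|\xi^\eps|)^2\big]\Big)^{1/2}\big(\E^t|\xi^\eps|^4\big)^{1/2}\le K_t|v|^2\eps,
\]
with $K_t=K\big(1+\E^t[h'(\hat X(T))^2]\big)^{1/2}$.
\end{proof}

For the lemma we use two classical facts about a function $g\in L^2(\R)$, see \cite[Chapter I, \S1]{Stein}. The averages $\eps^{-1}\int_t^{t+\eps}g$ tend to $g(t)$ for almost every $t$ (Lebesgue). The function $g^*(t)=\sup_{\eps>0}\eps^{-1}\int_t^{t+\eps}|g|$ satisfies $\|g^*\|_{L^2}\le K\|g\|_{L^2}$ with an absolute constant $K$ (Hardy--Littlewood).

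\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Since $\lambda\ge0$, it is enough to treat $\min(f,m)$ for each integer $m\geq 1$ and let $m\to\infty$. So assume $f\in\cM$, extend it by zero outside $[0,T]$, and put
\[
A_\eps(t)=\frac1\eps\int_t^{t+\eps}\lambda(s-t)f(s)ds .
\]
Apply the two facts above to the paths of $f$, and use Fubini's theorem and $\lambda(s-t)=1+O(\eps)$. For almost every $t$ we get $\E[f^*(t)^2]<\infty$ and $A_\eps(t)\to f(t)$ almost surely. As $|A_\eps(t)|\le Kf^*(t)$, conditional dominated convergence gives $\E^tA_\eps(t)\to\E^tf(t)=f(t)$ almost surely.
\end{proof}

\end{document}
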